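# The exact cost of gradient error in maximizing monotone one-sided σ-smooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a monotone normalized one-sided $\sigma$-smooth (OSS) function, defined on the nonnegative orthant, over a polytope $P\subseteq[0,1]^n$ when its gradient can only be estimated. Zhang et al. [1] stated a guarantee for this problem whose additive loss is of the order of the gradient error. For every $\sigma>0$ we determine the optimal ratio as an explicit function of that error, measured on differences of feasible points. Exceeding this ratio takes exponentially many queries under a cardinality constraint, even if function values are known to any fixed accuracy. A projected gradient method approaches it.

For unbiased gradients of variance $\theta^2$ on matroid polytopes of radius $D$, with $\theta$ at least the gradient norm, we determine up to an absolute constant the worst-case number of samples needed to generate, with probability $2/3$, a list of subexponentially many feasible points containing a $c$-approximation. Fix $\lambda\in(0,1/2)$ and let $\sigma\to\infty$. In units of $(\theta D/OPT)^2$, the ratio $c=\lambda^{2\sigma}$ costs $\Theta(16^\sigma/\sigma^2)$ samples if queries must be feasible, and $(1-\lambda)^{-4\sigma+o(\sigma)}$ samples if they may lie anywhere in the orthant.

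## 1 Introduction

This paper concerns the problem
$$\max F(x)\quad\text{s.t. } x\in P,$$
where $P\subseteq[0,1]^n$ is a convex polytope, not necessarily downward-closed. The objective $F:\mathbb R^n_{\ge0}\to\mathbb R$ is monotone, normalized ($F(0)=0$) and OSS, meaning that it is $C^2$ and
$$u^T\nabla^2F(x)u\le 2\sigma\,\frac{\|u\|_1}{\|x\|_1}\,u^T\nabla F(x)\qquad(x,u\ge0,\ x\ne0).\tag{1}$$
We consider two settings. In the deterministic setting, an oracle returns the gradient with a bounded error. In the stochastic setting, $F(x)=\mathbb E_yf(x,y)$ and the algorithm has access to sampled functions $f(\cdot,y)$.

Ghadiri, Santiago and Shepherd [2] introduced OSS functions. With exact gradients and a jump start $\alpha\in[0,1)$, they obtained the ratio $1-e^{-(1-\alpha)\mu}$ on downward-closed polytopes, where $\mu=(\alpha/(1+\alpha))^{2\sigma}$. They also proved a hardness factor linear in $\sigma$ under the planted clique conjecture. Zhang, Cheng, Wu, Xu and Du [1] took up the stochastic problem, using the gradient estimator of [6]. For their SPG algorithm they state the bound $(1-e^{-\mu}-\epsilon)OPT-O(\kappa^{1/2})$, where $\alpha\in(0,1]$ and $\kappa^{1/2}$ bounds the gradient error. More recently, Pedramfar and Aggarwal [3] obtained the coefficient $1-\exp(-4^{-\sigma}/(2\sigma+1))$ on matroid polytopes, with additive error $\epsilon$ after $O(\epsilon^{-2})$ samples.

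The related lower bounds that we know of concern submodular or weakly submodular objectives. Hassani et al. [5] showed that the order $\epsilon^{-2}$ is optimal for reaching $(1-1/e)OPT-\epsilon$ in the DR-submodular case. Hassidim and Singer [7] proved hardness for set functions with erroneous values. Pedramfar and Aggarwal [4] showed that infeasible queries improve the ratio when $0\notin P$, and that for weakly DR-submodular functions with exact oracles they do not when $0\in P$. None of these results describes how the ratio of an OSS problem depends on the gradient error. We determine this dependence, and find that under noise infeasible queries help greatly even when $0\in P$.

Our proofs use several known devices. Hiding a random set of coordinates and comparing with a reference run follows [9, 10, 11]. Smoothing by nonnegative shifts also appears in [4]. Hiding information in rare samples is a standard construction; see [12]. Averaging gradients along a ray is due to [13], and was applied to OSS functions in [3]. The main new ingredients are the extremal functions of Lemmas 3 and 4 and the weights that match them.

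### 1.1 Main Contributions

Let $p=2\sigma+1$. An algorithm has *reach* $B\in[1,\infty]$ if its queries have $\ell_1$ norm at most $B\max_{x\in P}\|x\|_1$. Feasible queries have reach 1. Section 2 defines explicit constants $c_\alpha,C_\alpha$ for every $\alpha>0$, and the curve
$$R_B(\nu)=\max\Big\{0,\ \sup_{0<\alpha\le B}(c_\alpha-\nu C_\alpha)\Big\}.$$

- **The optimal ratio.** Suppose the gradient error, measured on differences of feasible points, is at most $\nu\,OPT$ with $0<\nu<1$. Under a cardinality constraint, an algorithm of reach $B$ needs $e^{\Omega(n)}$ queries to exceed $R_B(\nu)+\epsilon$, even with values accurate to $\epsilon\,OPT$ (Theorem 1). With such values and bounded gradient estimates, $R_B(\nu)-5\epsilon$ is attainable in expectation on every polytope (Corollary 1). In particular, feasible queries guarantee no positive ratio once $\nu\ge p/(2^p-1)$, whereas unrestricted queries guarantee one for every $\nu<1$.

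- **The optimal number of samples.** Suppose the gradient estimates are unbiased with variance at most $\theta^2$, and $\|\nabla F\|\le\theta$ where queries are allowed. The task is to generate, with probability $2/3$, a list of feasible points containing a $c$-approximation, using $e^{o(n)}$ queries and list entries. Let $0<c<R_B(0)$, and let $\bar\nu_B(c)$ be the error at which $R_B$ falls to $c$. Over matroid polytopes, the worst-case number of samples is $\Theta\big((\theta D/(\bar\nu_B(c)OPT))^2\big)$ once $\theta D/OPT$ is large enough. The constants in $\Theta$ are absolute (Theorem 4).

The lower bounds allow full adaptivity, so they apply to parallel algorithms with any number of rounds. They remain valid if $F$ is restricted to $[0,1]^n$. The algorithm needs (1) only on $[0,1]^n$ when $\alpha\le1$, but on $[0,\alpha]^n$ when $\alpha>1$.

### 1.2 Organization

Section 2 sets up the model and the curve $R_B$. Section 3 constructs the hard instances and proves the deterministic lower bound. Section 4 gives the matching algorithm and the sample bounds, and Section 5 concludes. The appendices contain examples and the smoothing argument.

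## 2 Preliminaries

Throughout, $\sigma>0$ and $OPT>0$. We write $\|\cdot\|$ for the Euclidean norm and put $r=\max_{x\in P}\|x\|_1$ and $D=\max_{x\in P}\|x\|$. We call $P$ *level* if all its coordinatewise maximal points have $\ell_1$ norm $r$. Matroid polytopes are level.

**Definition 1 (Admissible).** Let $F$ be $C^1$ on a convex subset of the orthant. Along a segment with direction $u\ge0$, $\|u\|_1=1$, let $\partial$ denote the directional derivative and $s$ the $\ell_1$ norm of the current point. We call $F$ *admissible* if, on every such segment, $s^{1-p}\partial F$ is nonnegative and nonincreasing where $s>0$.

We have $\partial(s^{1-p}\partial F)=s^{1-p}\big(\partial^2F-(p-1)\partial F/s\big)$. Hence a $C^2$ function is admissible exactly when it is monotone and OSS (compare [2, Lemma 1]).

**Definition 2 ($\eta$-local [1, 2]).** $F$ is *$\eta$-local* if $u^T\nabla F(x+\epsilon u)\ge(1-\eta\epsilon)u^T\nabla F(x)$ whenever $x,u,x+\epsilon u\in P$ and $\epsilon\in[0,1]$.

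**Definition 3 ($\delta$-accurate [8]).** A vector $d$ is a *$\delta$-accurate* gradient at $x$ if $|(d-\nabla F(x))^T(v-v')|\le\delta$ for all $v,v'\in P$.

Two points of $P$ are at distance at most $\sqrt2D$. So a Euclidean error of $\kappa^{1/2}$ gives a $\sqrt2D\kappa^{1/2}$-accurate gradient.

Algorithms may be randomized and have unlimited computing power. An algorithm of reach $B$ queries points of $X_B=\{x\ge0:\|x\|_1\le Br\}$. In the lower bounds, a query returns the value and all derivatives of the function being queried. The algorithm may also output a list of feasible points and be credited with the best one.

For $t>0$ put $\Delta(t)=(1+t)^p-t^p$ and
$$\phi(t)=\frac{pt^{p-1}}{\Delta(t)}=\Big(\int_0^1(1+\xi/t)^{p-1}d\xi\Big)^{-1}.\tag{2}$$
The function $\phi$ increases from 0 to 1, and
$$\Big(\frac t{1+t}\Big)^{p-1}\le\phi(t)\le p\Big(\frac t{1+t}\Big)^{p-1},\qquad 0<\frac{t\phi'(t)}{\phi(t)}\le\frac{p-1}{1+t}.\tag{3}$$
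The first pair of bounds follows from $\xi(1+1/t)\le1+\xi/t\le1+1/t$. For the second, note that $\Delta=p\int_t^{t+1}\xi^{p-1}d\xi$ and $\Delta'=p(p-1)\int_t^{t+1}\xi^{p-2}d\xi$. These give $\frac{p-1}{1+t}\le\Delta'/\Delta<\frac{p-1}t$.

**Definition 4 (Weights).** Let $w(t)=\exp(-\int_t^1\phi)$. For $\alpha>0$ define a measure $W_\alpha$ as follows.

- If $\alpha\ge1$, it is an atom at $\alpha$ of mass $\dfrac1{(1+\alpha)^p\phi(\alpha)}$.
- If $\alpha<1$, it is an atom at $\alpha$ of mass $\dfrac{w(\alpha)\alpha^p}{(1+\alpha)^p\phi(\alpha)}$, plus the density $w$ on $[\alpha,1]$.

Set $c_\alpha=\int\phi\,dW_\alpha$ and $C_\alpha=\int dW_\alpha$.

Thus $c_\alpha=(1+\alpha)^{-p}$ for $\alpha\ge1$. For $\alpha\le1$ we have $1-c_\alpha=w(\alpha)\Delta(\alpha)/(1+\alpha)^p$, whose logarithmic derivative $p(1+\alpha)^{p-1}/\Delta(\alpha)-p/(1+\alpha)$ is positive. So $c_\alpha$ decreases in $\alpha$, and
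$$R_B(0)=c_0:=1-\exp\Big(-\int_0^1\phi\Big).$$

**Lemma 1.** *Let $F$ be admissible, $x\ne0$, $u\ge0$ and $t>0$, with $t\|u\|_1\le\|x\|_1$. Then $F(x+u)-F(x)\le u^T\nabla F(x)/\phi(t)$.*

*Proof.* Admissibility gives $u^T\nabla F(x+\xi u)\le(1+\xi/t)^{p-1}u^T\nabla F(x)$. Integrate over $\xi\in[0,1]$ and use (2). ∎

**Lemma 2.** *Let $H$ be an admissible function of one variable with $H(0)=0$. Then $H(t)/t^p$ is nonincreasing, and*
$$\int(H'+\phi H)\,dW_\alpha\le H(1).$$
*Equality holds if $H$ is a multiple of $t^p$ on $[0,\alpha]$.*

*Proof.* We have $H(t)\ge\int_0^t(\xi/t)^{p-1}H'(t)\,d\xi=tH'(t)/p$, which proves the first claim. It also gives
$$H'(\alpha)+\phi(\alpha)H(\alpha)\le\Big(\frac p\alpha+\phi(\alpha)\Big)H(\alpha)=\phi(\alpha)\frac{(1+\alpha)^p}{\alpha^p}H(\alpha).$$
If $\alpha\ge1$, the integral is therefore at most $H(\alpha)/\alpha^p\le H(1)$. If $\alpha<1$, the atom contributes at most $w(\alpha)H(\alpha)$, and the density contributes $\int_\alpha^1(wH)'=H(1)-w(\alpha)H(\alpha)$. All these inequalities are equalities in the stated case. ∎

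Taking $H(t)=t$ shows that $C_\alpha\le1$. Since $\phi$ is increasing,
$$c_\alpha\le\phi(\max\{1,\alpha\})\,C_\alpha\le C_\alpha\le1.\tag{4}$$
Hence $R_B$ is convex and 1-Lipschitz, with $R_B(1)=0$. Moreover, $R_1(\nu)=0$ for $\nu\ge\phi(1)=p/(2^p-1)$. On the other hand, $R_\infty(\nu)>0$ for all $\nu<1$, because $c_\alpha/C_\alpha=\phi(\alpha)\to1$ as $\alpha\to\infty$.

**Table 1. Symbols**

| Symbol | Meaning |
|---|---|
| $p$ | $2\sigma+1$ |
| $r,\ D$ | largest $\ell_1$ and Euclidean norms in $P$ |
| $\delta,\ \nu$ | gradient error, absolute and relative to $OPT$ |
| $B,\ X_B$ | reach and query region |
| $c_\alpha,\ C_\alpha$ | coefficients of $OPT$ and of $\delta$ in the guarantee |
| $\theta^2$ | bound on $\mathbb E\Vert\nabla f(x,y)-\nabla F(x)\Vert^2$ over $X_B$ |

## 3 Hidden-Set Instances for the Deterministic Setting

The hard objective depends on the mass $a$ placed on a hidden set and on the remaining mass $b$. Write $s=a+b$. An algorithm that has not found the hidden set stays near the line $a=0$, where it sees a function $h(b)$, and so it obtains about $h(1)$. The optimum is at $(a,b)=(1,0)$ and has value 1. On the line $a=0$, the two partial derivatives may differ by as much as the gradient error can conceal.

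### 3.1 Instance Design

For a smooth function $h(b)$ on $[\alpha,\infty)$, define
$$\gamma=\phi(1-h)-h',\qquad E=(p-1)h'-bh'',$$
$$k=\frac{1-h}\Delta,\qquad m=h-kb^p,\qquad U=-k',\qquad V=-m'.$$
By (2), $pk=(h'+\gamma)b^{1-p}$. Differentiating $m=h-kb^p$, this identity, and $k\Delta=1-h$ gives, respectively,
$$Ub^p+V=\gamma,\qquad pUb^p=E+(p-1)\gamma-b\gamma',\qquad pk(1+b)^{p-1}=U\Delta+\gamma.\tag{5}$$

**Definition 5 (Profile).** An *$\alpha$-profile* is a $C^1$ function $h:[0,\infty)\to[0,1]$ that is a multiple of $b^p$ on $[0,\alpha]$, is smooth on $[\alpha,\infty)$, and satisfies on $[\alpha,\infty)$
$$h'\ge0,\qquad E\ge0,\qquad E(\alpha)=0,\qquad 0\le2b\gamma'\le(p-1)\gamma.\tag{6}$$

**Lemma 3.** *For every $\alpha$-profile $h$ there is an admissible function $g$ on $[0,1]\times[0,\infty)$ such that*
$$g(0,b)=h(b),\qquad g(1,b)=1,\qquad g_a\ge g_b\ge0,\qquad (g_a-g_b)(0,b)\le\gamma(\max\{b,\alpha\}).$$

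*Proof.* By (5) and (6), $2pUb^p\ge(p-1)\gamma\ge0$. Using $V=\gamma-Ub^p$, we get for all $s\ge b\ge\alpha$
$$U\ge0,\qquad Us^p+V\ge0,\qquad(p+1)Us^p-(p-1)V\ge0,\tag{7}$$
where $U$ and $V$ are evaluated at $b$. We define $g$ separately on two regions.

**Region 1: $b\ge\alpha$.** Put
$$g(a,b)=m(b)+k(b)s^p.$$
Then $g(0,b)=h(b)$ and $g(1,b)=1$. Also
$$g_b=pks^{p-1}-Us^p-V,\qquad g_a-g_b=Us^p+V.$$
The difference $g_a-g_b$ is nonnegative by (7), and equals $\gamma(b)$ at $a=0$. For fixed $b$, the derivative $g_b$ is a concave function of $Y=s^p$. It equals $h'(b)\ge0$ at $a=0$ and vanishes at $a=1$, so $g_b\ge0$.

In the direction $(1-\beta,\beta)$, $\beta\in[0,1]$, we have $s^{1-p}\partial g=pk-\beta(Us+Vs^{1-p})$. Differentiating again gives $\partial(s^{1-p}\partial g)=-\beta s^{1-p}\Psi_\beta$, where
$$\Psi_\beta=\beta(U's^p+V')+(p+1)Us^{p-1}-(p-1)V/s.$$
This is affine in $\beta$, and $\Psi_0\ge0$ by (7). For fixed $b$,
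$$\frac{d^2\Psi_1}{dY^2}=-\frac{p^2-1}{p^2}\,Y^{-2-1/p}\,(UY+V)\le0.$$
So it suffices to check $\Psi_1$ at $a=0$ and $a=1$. On the line $a=0$ we have $g=h$, which gives $\Psi_1=E/b\ge0$. On the line $a=1$ the function $g$ is constant, which gives $\Psi_1=0$. Hence $\Psi_\beta\ge0$ throughout the region.

**Region 2: $b\le\alpha$.** Now let $k,m,U,V$ denote their values at $\alpha$. Put $t=a+\alpha$ and $\rho=s/t\in[0,1]$, and define
$$g(a,b)=m+ks^p+\frac1p\big(Ut+Vt^{1-p}\big)\big(t^p-s^p\big).\tag{8}$$
Then
$$g_b=s^{p-1}\big(pk-Ut-Vt^{1-p}\big),$$
$$g_a-g_b=\rho^p\,(Ut^p+V)+(1-\rho^p)\,\frac{(p+1)Ut^p+V}p.\tag{9}$$
At $b=\alpha$, that is, at $s=t$, the value and both derivatives agree with those of Region 1. So $g$ is $C^1$. Also $g_b(a,b)=\rho^{p-1}g_b(a,\alpha)\ge0$.

For fixed $a$, the function (8) is affine in $s^p$, so it is determined by its value and its $b$-derivative at $b=\alpha$. This gives $g(0,b)=h(b)$ and $g(1,b)=1$.

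The expression (9) is a convex combination of two terms, both nonnegative by (7). At $a=0$ these terms are $\gamma(\alpha)$ and $U\alpha^p+\gamma(\alpha)/p$. Since $E(\alpha)=0$ and $\gamma'\ge0$, (5) gives $pU\alpha^p\le(p-1)\gamma(\alpha)$. Hence $(g_a-g_b)(0,b)\le\gamma(\alpha)$.

In the direction $(\lambda,1-\lambda)$, $\lambda\in[0,1]$, we have $\partial s=1$, $\partial t=\lambda$ and
$$s^{1-p}\partial g=pk-Ut-Vt^{1-p}+\frac\lambda p\Big[\big((p+1)Ut^p+V\big)s^{1-p}-\big(U-(p-1)Vt^{-p}\big)s\Big].$$
Differentiating gives $\partial(s^{1-p}\partial g)=-\lambda J/(ps^p)$, where
$$J=(p+1)Ut^p\big[\rho^p+p-1-\lambda p\rho\big]+(p-1)V\big[1-(p+1)\rho^p+\lambda p\rho^{p+1}\big].$$
Comparing the coefficients of $Ut^p$ and $V$ verifies the identity
$$2J=\big((p+1)Ut^p-(p-1)V\big)J_1+(p^2-1)(Ut^p+V)(1-\rho^p)(1-\lambda\rho),$$
in which $J_1=(p+1)(\rho^p-\lambda\rho)+(p-1)(1-\lambda\rho^{p+1})$.

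By (7), it remains to show that $J_1\ge0$. This quantity is smallest at $\lambda=1$. There it vanishes at $\rho=1$, and its derivative in $\rho$ is
$$(p+1)\big(p\rho^{p-1}-1-(p-1)\rho^p\big)\le0$$
by the weighted AM–GM inequality. Thus $J_1\ge0$ for $\rho\in[0,1]$, and $J\ge0$.

Along any segment with nonnegative direction, $s^{1-p}\partial g$ is therefore nonnegative, continuous, and nonincreasing in each region. Hence $g$ is admissible. ∎

### 3.2 Approximation Ratio of the Instances

A profile is admissible, so the equality case of Lemma 2 gives
$$h(1)=\int(\phi-\gamma)\,dW_\alpha.\tag{10}$$
We therefore look for profiles with constant $\gamma$.

**Lemma 4.** *For every $\alpha>0$ there is an $\alpha$-profile $h_\alpha$ whose $\gamma$ is a constant $\nu_\alpha\in(0,\phi(\alpha))$. The number $\nu_\alpha$ is continuous in $\alpha$, tends to 0 as $\alpha\to0$, and tends to 1 as $\alpha\to\infty$. Moreover,*
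$$h_\alpha(1)=c_\alpha-\nu_\alpha C_\alpha=R_\infty(\nu_\alpha).$$

*Proof.* Put
$$q=\frac{\alpha\phi'(\alpha)}{p-1+\alpha\phi(\alpha)},\qquad h(\alpha)=\frac{\alpha q}{p+\alpha q},\qquad\nu_\alpha=\frac{p(\phi(\alpha)-q)}{p+\alpha q}.$$
By (3), $0<q\le\phi(\alpha)/(1+\alpha)$ and $\alpha q\le(p-1)/(1+\alpha)$. The claims about $\nu_\alpha$ follow.

On $[0,\alpha]$ let $h(b)=h(\alpha)(b/\alpha)^p$. On $[\alpha,\infty)$ let $h$ solve $h'=\phi(1-h)-\nu_\alpha$. The right derivative at $\alpha$ is $q(1-h(\alpha))=ph(\alpha)/\alpha$, so $h$ is $C^1$. On $[\alpha,\infty)$,
$$(1-h)'=-\phi\,(1-h)+\nu_\alpha,\qquad h''=-\phi h'+\phi'(1-h).\tag{11}$$
In particular, $E(\alpha)=(p-1+\alpha\phi(\alpha))h'(\alpha)-\alpha\phi'(\alpha)(1-h(\alpha))=0$.

Next, (5) gives $pUb^p=E+(p-1)\nu_\alpha$ and $pk=(U\Delta+\nu_\alpha)(1+b)^{1-p}$. Differentiating the second identity and substituting the first yields
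$$U'\Delta=-U\Delta'-\frac{U\Delta+E}{1+b}.$$
Differentiating the first identity now gives
$$E'=\Big(\omega-\frac{pb^p}{(1+b)\Delta}\Big)E+(p-1)\nu_\alpha\,\omega,\qquad \omega=\frac{\phi'}\phi+\frac1b-\frac1{1+b}>0.\tag{12}$$
A solution of a scalar linear differential equation stays nonnegative if its initial value and its inhomogeneous term are nonnegative. Applied in turn to the equations in (11) and (12), this shows that $1-h$, $h'$ and $E$ are nonnegative. So $h$ is a profile, and (10) gives $h(1)=c_\alpha-\nu_\alpha C_\alpha$.

For the last equality, take $g$ from Lemma 3 and apply Lemma 1 to the segment from $(0,b)$ to $(1,b)$. This gives $\phi(1-h)\le h'+\nu_\alpha$ for all $b>0$. Lemma 2 then shows that $h(1)\ge c_{\alpha'}-\nu_\alpha C_{\alpha'}$ for every $\alpha'>0$. ∎

**Lemma 5.** *Let $B\in[1,\infty]$ and $\nu\in(0,1)$. There is an $\alpha$-profile with $\alpha\le B$, $h(1)\le R_B(\nu)$, and $\gamma(b)\le\nu$ for $\alpha\le b\le B$.*

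*Proof.* If $B=\infty$ or $\nu\le\nu_B$, choose $\alpha\le B$ with $\nu_\alpha=\nu$ and take $h_\alpha$.

Otherwise take $\alpha=B$ and $h=\lambda h_B$ with $\lambda\in[0,1]$. Then $\gamma=\lambda\nu_B+(1-\lambda)\phi$. For $b\ge B\ge1$, (3) gives $0\le2b\phi'\le(p-1)\phi$, so (6) holds. Choose $\lambda$ so that $\gamma(B)=\min\{\nu,\phi(B)\}$. By (10), $h(1)=\max\{0,c_B-\nu C_B\}\le R_B(\nu)$. ∎

The function supplied by Lemmas 3 and 5 is only $C^1$ and is defined on a strip. The next lemma, proved in Appendix B, removes both restrictions.

**Lemma 6.** *Let $B\in[1,\infty]$, $\nu\in(0,1)$ and $\epsilon>0$. There are constants $\nu'<\nu$, $\epsilon_0>0$ and $s_0\ge1$, and a $C^\infty$ admissible function $\bar g$ on $\mathbb R^2_{\ge0}$, such that:*

1. *$\bar g(0,0)=0$, $\bar g(1,0)=1$ and $\bar g(0,1)\le R_B(\nu)+\epsilon/2$;*
2. *$\bar g_a\ge\bar g_b\ge\epsilon_0$;*
3. *$(\bar g_a-\bar g_b)(0,b)\le\nu'$ for $b\le B$;*
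4. *for $s\ge s_0$, $\bar g$ is an affine function of $s$ alone.*

### 3.3 Number of Oracle Queries

**Theorem 1.** *Fix $\sigma>0$, $B\in[1,\infty]$, $\nu\in(0,1)$ and $\epsilon>0$. There are an integer $\ell$ and constants $\beta_0,\Lambda_0>0$ with the following property. For any integer $r\ge1$, let $n=\ell r$ and $P=\{x\in[0,1]^n:\|x\|_1\le r\}$. Then there is a finite family of pairs $(F_S,\widetilde F_S)$ of $C^\infty$ functions on $\mathbb R^n_{\ge0}$ such that:*

*(a) $F_S$ is monotone, normalized, OSS and $\Lambda_0$-local. It satisfies $OPT=1$, $\|\nabla F_S\|\le\Lambda_0/D$ and $\|\nabla^2F_S\|\le\Lambda_0/D^2$.*

*(b) On $X_B$ we have $|\widetilde F_S-F_S|\le\epsilon$ and $\|\nabla\widetilde F_S-\nabla F_S\|\le\nu/D$, and $\nabla\widetilde F_S$ is $\nu$-accurate.*

*(c) Let an algorithm of reach $B$ query $\widetilde F_S$, with at most $Q$ queries and output points in total. For some $S$, the probability that it outputs a point $x\in P$ with $F_S(x)>R_B(\nu)+\epsilon$ is at most $Qe^{-\beta_0n}$.*

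*Proof.* Take $\bar g$ from Lemma 6 and put $G(s,a)=\bar g(a,s-a)$ for $0\le a\le s$. Then $G_a=\bar g_a-\bar g_b\ge0$. By property 4, all first and second partial derivatives of $G$ are bounded in absolute value by some $\Lambda$. Choose $\ell$ so large that $\tau=2s_0/\ell$ satisfies
$$\nu'+2\Lambda\tau\,(3+\sqrt\ell)\le\nu,\qquad2\Lambda\tau\le\epsilon.\tag{13}$$
Fix a smooth, concave, nondecreasing function $\chi$ on $[0,\infty)$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. Then $0\le\chi'\le1$ and $\chi(t)\le\min\{t,2\}$.

Split the coordinates into $r$ blocks of size $\ell$, and let $S$ contain one coordinate from each block. Define
$$s=\frac{\|x\|_1}r,\qquad a=\frac1r\sum_{i\in S}\chi(x_i),\qquad F_S(x)=G(s,a),$$
$$\Phi_S(x)=G\big(s,\tau\chi(a/\tau)\big)-G(s,0),\qquad\widetilde F_S=F_S-\Phi_S.$$
Note that $D=\sqrt r$, $\|\nabla s\|=\sqrt\ell/D$ and $\|\nabla a\|\le1/D$.

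**(a)** Move in a direction $u\ge0$ with $\|u\|_1=r$. Then $s'=1$, $\lambda:=a'\in[0,1]$ and $a''\le0$. Let $\partial$ be the derivative in the fixed direction $(\lambda,1-\lambda)$. At the current point,
$$F_S'=\partial\bar g\ge\epsilon_0,\qquad F_S''=\partial^2\bar g+G_a\,a''\le\frac{p-1}s\,F_S'.$$
So $F_S$ is monotone and OSS. It is normalized, and on $P$ we have $F_S\le G(s,s)\le\bar g(1,0)=1=F_S(\mathbf 1_S)$.

The gradient and Hessian bounds follow from the chain rule and $\|\nabla^2a\|\le\max|\chi''|/D^2$. On $P$ the function $a$ is linear. Hence for $u\in P$ we have, throughout $P$,
$$u^T\nabla F_S\ge\epsilon_0\|u\|_1/r,\qquad|u^T\nabla^2F_S\,u|\le4\Lambda\|u\|_1/r.$$
So $F_S$ is $(4\Lambda/\epsilon_0)$-local. None of these constants depends on $r$.

**(b)** Since $\tau\chi(a/\tau)\le2\tau$, we have $|\Phi_S|\le2\Lambda\tau\le\epsilon$. On $X_B$, the chain rule and property 3 give
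$$\nabla\Phi_S=e_1\nabla s+e_2\nabla a,\qquad|e_1|\le2\Lambda\tau,\qquad0\le e_2\le\nu'+2\Lambda\tau.$$
Thus $D\|\nabla\Phi_S\|\le\nu$ by (13). For $v\in P$, both $v^T\nabla s$ and $v^T\nabla a$ lie in $[0,1]$. So $v^T\nabla\Phi_S$ lies in $[-2\Lambda\tau,\ \nu'+4\Lambda\tau]$, an interval of length at most $\nu$.

**(c)** Call $x$ *blind* if $a<\tau$ or $s>s_0$. The blind points form a relatively open set. On this set $\widetilde F_S=G(s,0)$, which does not depend on $S$.

Choose $S$ uniformly, and fix $x$ with $s\le s_0$. Then $a$ is an average of $r$ independent variables in $[0,2]$, with mean at most $s/\ell\le\tau/2$. By Hoeffding's inequality, $x$ fails to be blind with probability at most $e^{-r\tau^2/8}=e^{-\beta_0n}$, where $\beta_0=\tau^2/(8\ell)$.

Fix the algorithm's random seed and run it on the function $G(s,0)$. This produces at most $Q$ points, all independent of $S$. With probability at least $1-Qe^{-\beta_0n}$ they are all blind. In that case the run on $\widetilde F_S$ is identical, by induction on the queries. A feasible blind point has $s\le1\le s_0$ and hence $a<\tau$, so
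$$F_S(x)\le G(s,0)+\Lambda\tau\le\bar g(0,1)+\epsilon/2\le R_B(\nu)+\epsilon.$$
Averaging over the seed and then fixing a suitable $S$ proves (c). ∎

**Remark.** Suppose a method makes $e^{o(n)}$ feasible queries and guarantees $c\,OPT-CD\kappa^{1/2}$ for every gradient error $\kappa^{1/2}$, up to a loss that vanishes with the error in the function values. Theorem 1 forces $c-C\nu\le R_1(\nu)$ for all $\nu\in(0,1)$. Letting $\nu\to0$ and taking $\nu=\phi(1)$ give, respectively,
$$c\le c_0,\qquad C\ge c\,(2^p-1)/p.$$
For $\sigma=1/2$ we have $c_0=1-\sqrt3/e\approx0.363$. This is below the coefficient $1-e^{-1/2}\approx0.393$ stated in [1] for $\alpha=1$. As printed, SPG also uses exact values of $F$ in its step-size rule. Theorem 1 covers values of any fixed positive accuracy, but not exact values.

## 4 Scaled-Query Ascent (SQA) and the Stochastic Setting

### 4.1 SQA Algorithm Design

One algorithm serves both settings. It requires the following assumption.

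**Assumption 1.** Conditionally on the past and on a query $x\in X_B$, the reply $d$ satisfies $\mathbb E\|d\|^2\le M^2$, and $\mathbb Ed$ is a $\delta$-accurate gradient at $x$.

The iterates of SQA are feasible, but it queries multiples of them. Here $\alpha$ plays the role of the jump start in [1, 2], and may exceed 1. By Lemma 1, at a point of larger norm the gradient reveals a larger fraction of the remaining gain, so it tolerates more error. The price is paid when the point is scaled back into $P$.

> **Algorithm 1: SQA$(\alpha,\zeta,N)$**, for $0<\alpha\le B$ and $0<\zeta\le r$.
>
> 1. Let $\Pi$ be the Euclidean projection onto $P_\zeta=\{x\in P:\|x\|_1\ge\zeta\}$. Set $x_1=\Pi(0)$.
> 2. For $j=1,\dots,N$:
>    - draw $t_j$ from the distribution $W_\alpha/C_\alpha$;
>    - obtain a gradient estimate $d_j$ at $t_jx_j$;
>    - set $x_{j+1}=\Pi\big(x_j+\frac D{M\sqrt N}\,d_j\big)$.
> 3. Return $x_1,\dots,x_N$.

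SQA has reach $\max\{1,\alpha\}$. If $\alpha\le1$ and $0\in P$, all its queries are feasible.

### 4.2 Approximation Ratio of SQA Algorithm

**Theorem 2.** *Let $F$ be monotone, normalized and OSS, and let Assumption 1 hold. Let $z\in P_\zeta$ and $0\le z'\le z$, with $\|z'\|_1\le\zeta$. Then*
$$\frac1N\sum_{j=1}^NF(x_j)\ge c_\alpha F(z')-C_\alpha(\delta+Z),$$
*where $Z\ge0$ is a random variable with $\mathbb EZ\le3MD/\sqrt N$. If $P$ is level and $\zeta=r$, one may take $F(z')=OPT$.*

*Proof.* Fix $x\in P_\zeta$ and $t>0$, and let $u=(z'\vee tx)-tx$, where $\vee$ is the coordinatewise maximum. Then $0\le u\le z$ and $t\|u\|_1\le\|tx\|_1$. Monotonicity and Lemma 1 give
$$z^T\nabla F(tx)\ge\phi(t)\big(F(z')-F(tx)\big).$$
Subtract $x^T\nabla F(tx)$, integrate, and apply Lemma 2 to $H(t)=F(tx)$. This yields
$$\int(z-x)^T\nabla F(tx)\,dW_\alpha(t)\ge c_\alpha F(z')-F(x).$$
Let $\bar d_j$ be the mean of $d_j$ given the history before $t_j$ is drawn. By Assumption 1,
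$$c_\alpha F(z')-F(x_j)\le C_\alpha\big(\delta+(z-x_j)^T\bar d_j\big).\tag{14}$$
The rest is the usual analysis of online gradient ascent [14]. Projection is nonexpansive, so $\|z-x_1\|\le D$, and telescoping $\|z-x_j\|^2$ gives
$$\sum_j(z-x_j)^Td_j\le Z_1:=\frac{MD\sqrt N}2+\frac D{2M\sqrt N}\sum_j\|d_j\|^2.$$
Here $\mathbb EZ_1\le MD\sqrt N$. Let $Z_2=\big|\sum_j(z-x_j)^T(\bar d_j-d_j)\big|$. Its summands are martingale differences of variance at most $2D^2M^2$, so $\mathbb EZ_2\le MD\sqrt{2N}$. Average (14) over $j$ and set $Z=(Z_1+Z_2)/N$.

If $P$ is level, take $z=z'$ to be an optimal point that is coordinatewise maximal. ∎

**Corollary 1.** *In the setting of Theorem 2, let $\delta\le\nu\,OPT$ and $N\ge(3MD/(\epsilon\,OPT))^2$.*

*(a) If $P$ is level, an algorithm of reach $B$ with $N$ gradient queries returns one point $x\in P$ with $\mathbb EF(x)\ge(R_B(\nu)-2\epsilon)OPT$.*

*(b) For any $P$, suppose values with error at most $\epsilon\,OPT$ are also available. Then an algorithm of reach $B$ with $\lceil p/\epsilon\rceil N$ queries of each kind returns one point $x\in P$ with $\mathbb EF(x)\ge(R_B(\nu)-5\epsilon)OPT$.*

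*Proof.* We may assume $R_B(\nu)>0$. Choose $\alpha\le B$ with $c_\alpha-\nu C_\alpha\ge R_B(\nu)-\epsilon$. For (a), return a uniformly random iterate and use $C_\alpha\le1$.

For (b), let $K=\lceil p/\epsilon\rceil$ and run SQA for each $\zeta\in\{r/K,2r/K,\dots,r\}$. Return the iterate with the largest estimated value. Let $z^*$ be optimal, let $v\in P$ satisfy $\|v\|_1=r$, and put $z'=(1-1/K)z^*$ and $z=z'+v/K\in P$. One of the values of $\zeta$ lies in $(\|z'\|_1,\|z\|_1]$, so Theorem 2 applies to that run. By Lemma 2, $F(z')\ge(1-1/K)^pOPT\ge(1-\epsilon)OPT$. The final selection loses at most $2\epsilon\,OPT$. ∎

On the instances of Theorem 1 one can take $MD/OPT\le\Lambda_0+1$. There the number of queries is independent of $n$ below the ratio $R_B(\nu)$, and exponential in $n$ above it.

### 4.3 Number of Samples

In the following lower bound, an algorithm may query each sampled function many times. The bound therefore also covers variance-reduced and higher-order methods.

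**Theorem 3.** *Let $\theta>0$. Each $F_S$ of Theorem 1 can be written as $\mathbb E_yf_S(\cdot,y)$, with smooth $f_S(\cdot,y)$ and gradient variance at most $\theta^2$ on $X_B$, so that the following holds. Let an algorithm of reach $B$ use at most $N$ independent samples, and at most $Q$ queries and output points in total. For some $S$, it outputs a point $x\in P$ with $F_S(x)>R_B(\nu)+\epsilon$ with probability at most*
$$1-\exp\Big(-\frac{N\nu^2}{\theta^2D^2}\Big)+Qe^{-\beta_0n}.$$

*Proof.* Let $y$ be a Bernoulli variable with mean $q=\nu^2/(\nu^2+\theta^2D^2)$, and put
$$f_S(x,y)=\widetilde F_S(x)+\frac yq\,\Phi_S(x).$$
The mean is $F_S$. On $X_B$, the gradient variance is $\frac{1-q}q\|\nabla\Phi_S\|^2\le\theta^2$. All $N$ samples are zero with probability $(1+\nu^2/(\theta D)^2)^{-N}\ge\exp(-N\nu^2/(\theta D)^2)$. On that event the algorithm sees only $\widetilde F_S$, and Theorem 1(c) applies. ∎

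For $0<c<c_0$ define
$$\bar\nu_B(c)=\sup_{0<\alpha\le B}\frac{c_\alpha-c}{C_\alpha},\qquad N^*=\Big(\frac{\theta D}{\bar\nu_B(c)\,OPT}\Big)^2.$$
By (4), $0<\bar\nu_B(c)\le1-c$. Say that an algorithm *reaches ratio $c$* if, with probability at least $2/3$, its output list contains a feasible point of value at least $c\,OPT$.

**Theorem 4.** *Fix $\sigma>0$, $B\in[1,\infty]$ and $0<c<c_0$. Consider monotone normalized OSS functions with unbiased gradients of variance at most $\theta^2$ on $X_B$.*

*(a) If $P$ is level and $\|\nabla F\|\le\theta$ on $X_B$, then SQA with a suitable $\alpha\le B$ reaches ratio $c$ with $\lceil200N^*\rceil$ samples.*

*(b) Fix the value of $\theta D/OPT$. No algorithm of reach $B$ with at most $N^*$ samples and $e^{o(n)}$ queries and output points reaches ratio $c$ on all instances with a cardinality constraint. If $\theta D/OPT$ exceeds a constant depending only on $\sigma,B,c$, this holds even for instances with $\|\nabla F\|\le\theta$.*

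*Proof.* Write $\bar\nu=\bar\nu_B(c)$.

(a) Choose $\alpha$ with $(c_\alpha-c)/C_\alpha\ge0.9\bar\nu$. Apply Theorem 2 with $\zeta=r$, $\delta=0$ and $M=\sqrt2\theta$. By Markov's inequality, with probability at least $2/3$,
$$Z\le9\sqrt2\,\theta D/\sqrt N\le0.9\,\bar\nu\,OPT.$$
In that case the average value of the iterates, and hence the best value, is at least $c\,OPT$.

(b) Choose $\nu\in(\bar\nu,1)$ with $\nu^2\le1.05\bar\nu^2$. The function $R_B$ is convex, with $R_B(\bar\nu)\le c$ and $R_B(1)=0$. So $R_B(\nu)<c$. Apply Theorem 3 with $\epsilon<c-R_B(\nu)$. The success probability is at most $1-e^{-1.05}+o(1)$, which is below $2/3$ for large $n$. Finally, $\|\nabla F_S\|\le\theta$ whenever $\theta D\ge\Lambda_0$. ∎

It remains to estimate $\bar\nu_B(c)$.

**Lemma 7.** *For every $0<c<c_0$ we have $\bar\nu_1(c)\le p/(2^p-1)$. If $0<c\le2^{-p-1}$, then also*
$$\bar\nu_1(c)\ge\frac p{2(2^p-1)},\qquad\frac12\big(1-(2c)^{1/p}\big)^{p-1}\le\bar\nu_\infty(c)\le p\big(1-c^{1/p}\big)^{p-1}.$$

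*Proof.* For $\alpha\le1$, (4) gives $(c_\alpha-c)/C_\alpha\le\phi(1)$. For $\alpha\ge1$,
$$\frac{c_\alpha-c}{C_\alpha}=\phi(\alpha)\big(1-c(1+\alpha)^p\big).$$
Taking $\alpha=1$ gives the lower bound on $\bar\nu_1$. Taking $1+\alpha=(2c)^{-1/p}\ge2$ and using (3) gives the lower bound on $\bar\nu_\infty$. The displayed quantity is positive only if $1+\alpha<c^{-1/p}$. Hence $\bar\nu_\infty(c)\le\phi(c^{-1/p}-1)$, and (3) gives the upper bound. ∎

Measure samples in units of $(\theta D/OPT)^2$. Under the hypotheses of Theorem 4, Lemma 7 gives the following worst-case costs as $\sigma\to\infty$, for fixed $\lambda\in(0,1/2)$.

| Target ratio $c$ | Feasible queries ($0\in P$) | Queries anywhere in the orthant |
|---|---|---|
| $\lambda^{2\sigma}$ | $\Theta(16^\sigma/\sigma^2)$ | $(1-\lambda)^{-4\sigma+o(\sigma)}$ |
| $\frac12(p+1)^{-p}$ | $\Theta(16^\sigma/\sigma^2)$ | $\Theta(1)$ |

With feasible queries, lowering the target below $2^{-p-1}$ saves at most a constant factor in samples.

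## 5 Conclusion

For monotone OSS maximization with inexact gradients, we determined the optimal ratio $R_B(\nu)$ for every $\sigma>0$, every relative error $\nu\in(0,1)$ and every reach $B\ge1$. The curve is the upper envelope of the guarantees $c_\alpha OPT-C_\alpha\delta$ and the trivial guarantee 0. With unrestricted queries, every $\alpha>0$ is optimal at some error level. When noise dominates the gradient, the same curve gives the worst-case sample complexity on level polytopes up to an absolute constant.

Two questions remain open. First, for $\alpha>1$ our algorithm uses the OSS property outside the unit cube, and we have not determined the curve at reach $B>1$ for objectives defined only on the cube. Second, Theorem 4 concerns generating a good point with constant probability. Theorem 2 also bounds the expected value of a single output, but we have not shown that the resulting sample bound is optimal for that criterion.

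## Appendix A: Examples of the Optimal Ratio

Let $\sigma=1/2$, so that $p=2$ and $\phi(t)=2t/(1+2t)$.

- **$\alpha=1$.** Lemma 4 gives $q=2/15$, $\nu_1=1/2$ and $h(1)=1/16$. So with gradient error $OPT/2$, the optimal ratio is exactly $1/16$, for every reach. With $t=a+1$, the extremal function (8) is
$$g=-\frac14+\frac5{16}s^2+\frac18\Big(t+\frac1t\Big)(t^2-s^2).$$
It equals $s^2/16$ at $a=0$ and equals 1 at $a=1$.

- **$\alpha=2$.** Here $q=4/65$, $\nu_2=16/23$ and $h(1)=1/69$. Since $16/23>\phi(1)=2/3$, at this error the optimal ratio is 0 with feasible queries and $1/69$ with reach at least 2.

## Appendix B: Smoothing of the Instances

*Proof of Lemma 6.* By continuity, choose $\nu_0\in(0,\nu)$ with $R_B(\nu_0)\le R_B(\nu)+\epsilon/4$. Take $h$ from Lemma 5 for $\nu_0$, and $g$ from Lemma 3. Extend $g$ by the value 1 to $a>1$. Then $g$ is continuous and nonnegative, and $(g_a-g_b)(0,b)\le\nu_0$ for $b\le B$.

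Let $\xi>0$ be small. Let $\psi$ be smooth, concave and nondecreasing, equal to the identity on $(-\infty,1-2\xi]$ and constant on $[1-\xi,\infty)$. Put
$$g_1=\psi(g+\xi s).$$
This function is constant on the relatively open set $\{g+\xi s>1-\xi\}$, which contains both $\{a\ge1\}$ and $\{s\ge1/\xi\}$. So $g_1$ is $C^1$ on the quadrant, and its gradient has compact support. Inside the strip,
$$s^{1-p}\partial g_1=\psi'(g+\xi s)\,\big(s^{1-p}\partial g+\xi s^{1-p}\big)$$
is a product of nonnegative nonincreasing factors. Hence $g_1$ is admissible. In the strip we also have $0\le(g_1)_a-(g_1)_b\le g_a-g_b$.

For $v\in\mathbb R^2_{\ge0}$, the shifted function $g_1(\cdot+v)$ is admissible too. Indeed,
$$s^{1-p}\partial g_1(\cdot+v)=\Big(1+\frac{\|v\|_1}s\Big)^{p-1}\cdot(s+\|v\|_1)^{1-p}\,\partial g_1(\cdot+v)$$
is again such a product. Let $g_2=\mathbb E_v\,g_1(\cdot+v)$, where $v$ has a smooth density with compact support in the open quadrant. Then $g_2$ is $C^\infty$ and admissible, satisfies $(g_2)_a\ge(g_2)_b$, and is constant for $s\ge1/\xi$. By uniform continuity, we can place the support so close to 0 that $g_2$ and its first partial derivatives are everywhere within $\xi$ of those of $g_1$.

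Finally, define
$$\bar g=\frac{g_2-g_2(0,0)+\xi s}{g_2(1,0)-g_2(0,0)+\xi}.$$
The denominator is at least $1-2\xi$. The function $\bar g$ is admissible, takes the required values at $(0,0)$ and $(1,0)$, and has properties 2 and 4 with $s_0=1/\xi$. Moreover,
$$\bar g(0,1)\le\frac{R_B(\nu_0)+3\xi}{1-2\xi},\qquad(\bar g_a-\bar g_b)(0,b)\le\nu':=\frac{\nu_0+2\xi}{1-2\xi}\quad(b\le B).$$
For small enough $\xi$, these bounds give properties 1 and 3 with $\nu'<\nu$. ∎
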